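\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Definition}[Theorem]{Definition}
\numberwithin{equation}{section}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title[Real and complex Jacobi methods]{On the convergence of real and complex Jacobi methods under the same quasi-cyclic strategy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We show that global convergence of the real Jacobi method does not imply global convergence of the complex method under the same pivot strategy. For every $n\geq5$ we give an explicit quasi-cyclic strategy with period $n(n-1)/2+54$. With the standard rotation angles $|\phi|\leq\pi/4$, each sweep multiplies the off-norm of every real symmetric matrix by at most a constant $\gamma_n<1$. For Hermitian matrices no such bound holds for any fixed number of sweeps. For $n\geq6$ the complex method even fails to converge on a positive definite matrix with simple eigenvalues, although every rotation is uniquely determined. The example carries over to the Cholesky-Jacobi method. The strategy repeats pivots within the leading $5\times5$ block, and the corresponding question for cyclic strategies is left open.
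\end{abstract}

\maketitle

\section{Introduction}

Given a Hermitian matrix $A$ of order $n$, the Jacobi method generates the sequence
\begin{equation}\label{process}
A^{(k)}=U_k^*A^{(k-1)}U_k,\quad k\geq1,\qquad A^{(0)}=A,
\end{equation}
in which the plane rotation $U_k$ annihilates one off-diagonal element, the pivot, and has angle $|\phi_k|\leq\pi/4$. For real $A$ all rotations are real. Progress is measured by the off-norm
\[
S(A)=\|A-\diag(A)\|_F .
\]
The method is \emph{globally convergent} if \eqref{process} tends to a diagonal matrix for every $A$. A pivot strategy is \emph{quasi-cyclic} if it is periodic and each of the $N=n(n-1)/2$ pivot positions occurs in a period. One period is a \emph{sweep}. The strategy is \emph{cyclic} if the period is $N$. Quasi-cyclic strategies are used, for example, to accelerate asymptotic convergence \cite{mas,rh}.

Forsythe and Henrici \cite{fh} proved convergence under the serial strategies. For real matrices, Hari and Begovi\'c Kova\v c \cite{hb17} obtained bounds of the form
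\begin{equation}\label{bound}
S(A')\leq\gamma S(A),\qquad \gamma<1,
\end{equation}
under the generalized serial strategies and a related class of quasi-cyclic ones. Here $A'$ is the iterate after a fixed number of sweeps and $\gamma$ does not depend on $A$. In \cite{hb18} they showed that every generalized serial strategy gives \eqref{bound} for Hermitian matrices too, and deduced convergence of the complex Cholesky-Jacobi method. Later work covers complex block methods \cite{bh24} and the de Rijk strategy \cite{har25}. The negative results known to us concern both fields alike. Examples of nonconvergence go back to \cite{fh} and to Hansen \cite{han}, and \cite{bh17} shows that a single sweep of a parallel strategy can reduce the off-norm arbitrarily little.

It is therefore natural to ask whether the passage from \cite{hb17} to \cite{hb18} can be improved to a general principle: does a strategy that satisfies \eqref{bound} for real matrices always work for Hermitian ones? For quasi-cyclic strategies we show that it does not. For each $n\geq5$ we replace the first ten pivots of a column-wise ordering with permutations by a fixed sequence of $64$ pivots from the leading $5\times5$ block. The resulting strategy has three properties.
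\begin{itemize}
\item The real method satisfies \eqref{bound} in every single sweep.
\item The complex method satisfies \eqref{bound} for no fixed number of sweeps. For $n=5$ it still converges.
\item For $n\geq6$ the complex method is not globally convergent. In the example no step has equal diagonal elements in its pivot submatrix, so the failure does not depend on any rule for ties.
\end{itemize}
To our knowledge, this is the first strategy shown to be convergent over $\mathbb R$ and not over $\mathbb C$. We do not decide whether a cyclic strategy can behave in this way, and we do not claim that the orders $5$ and $6$ are the smallest possible.

The example rests on a geometric difference between the two fields. A nonzero matrix whose off-norm survives our $64$ pivots must contain three vectors of length two whose pairwise angles are at least $\pi/4$ and add up to less than $\pi$. There are no such vectors in $\mathbb R^2$. In $\mathbb C^2$ there are, as the three mutually unbiased bases \cite{wf} show.

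Section~\ref{sec:prelim} collects the tools and analyzes a short pivot sequence on four indices. Section~\ref{sec:real} defines the strategy and treats the real method. Section~\ref{sec:complex} treats the complex method, and Section~\ref{sec:pgep} the generalized eigenvalue problem.

\section{Jacobi method and neutral sequences}\label{sec:prelim}

We write $ij$ for the unordered pivot pair $\{i,j\}$. A \emph{rotation in the plane $ij$} is a matrix $U$ that differs from the identity only in the submatrix
\[
\hat U=c\begin{bmatrix}1&-\zeta\\ \bar\zeta&1\end{bmatrix},\qquad
\zeta=e^{\imath\alpha}\tan\phi\in\mathbb C,\quad c=\cos\phi=(1+|\zeta|^2)^{-1/2}.
\]
This set of matrices is closed under inversion and does not depend on the order of $i$ and $j$. We call $U$ \emph{admissible} if $|\zeta|\leq1$, that is, $|\phi|\leq\pi/4$. For $A'=U^*AU$ and $r\notin\{i,j\}$ we have
\begin{gather}
a'_{ir}=c\,(a_{ir}+\zeta a_{jr}),\qquad a'_{jr}=c\,(a_{jr}-\bar\zeta a_{ir}),\label{rows}\\
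a'_{ij}=c^2\big(a_{ij}-\zeta(a_{ii}-a_{jj})-\zeta^2\bar a_{ij}\big).\label{piv}
\end{gather}

A \emph{Jacobi step} uses an admissible rotation with $a'_{ij}=0$, and uses the identity if $a_{ij}=0$. It satisfies
\begin{equation}\label{step}
S^2(A')=S^2(A)-2|a_{ij}|^2,\qquad a'_{ii}-a_{ii}=a_{jj}-a'_{jj}=\bar\zeta a_{ij}.
\end{equation}
We call the step \emph{regular} if $a_{ii}\neq a_{jj}$. Then \eqref{piv} has exactly one admissible zero $\zeta$, which is a real-analytic function of $A$. In the other steps ties may be resolved arbitrarily.

Let $d(A)$ be the vector of diagonal elements of $A$, and let $M(U)=(|u_{rs}|^2)$. Whenever $a'_{ij}=0$, we have
\begin{equation}\label{diag}
d(A)=M(U)\,d(A').
\end{equation}
The matrix $M(U)$ is doubly stochastic, and it is nonsingular if $|\zeta|<1$. Since \eqref{diag} gives $a_{ii}-a_{jj}=(a'_{ii}-a'_{jj})\cos2\phi$, Jacobi steps can be constructed backwards.

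\begin{Lemma}\label{lem:back}
Let $a'_{ij}=0$ and $a'_{ii}\neq a'_{jj}$, and let $U$ be a rotation in the plane $ij$ with $|\phi|<\pi/4$. Then $UA'U^*\mapsto A'$ is a regular Jacobi step with rotation $U$. \qed
\end{Lemma}

\subsection{Jacobi annihilators and operators}

We use the operators of \cite{hz,hb17,hb18} in matrix form. Let $\cH_n$ be the space of Hermitian matrices with zero diagonal, with the Frobenius norm. The \emph{Jacobi annihilator} defined by an admissible rotation $U$ in the plane $ij$ sets $h_{ij}$ and $h_{ji}$ to zero and then applies $H\mapsto U^*HU$. A \emph{Jacobi operator} is a product of annihilators taken along the pivots of one sweep. A \emph{real} Jacobi operator uses real rotations and acts on the real matrices in $\cH_n$. Every sweep of \eqref{process} transforms the off-diagonal part of the matrix by some Jacobi operator.

\begin{Definition}
A \emph{neutral sequence} along the pivots $e_1,\dots,e_T$ is a sequence $H_0,\dots,H_T\in\cH_n$ such that, for $1\leq k\leq T$, the matrix $H_{k-1}$ vanishes at $e_k$ and $H_k=U_k^*H_{k-1}U_k$ for an admissible rotation $U_k$ in the plane $e_k$.
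\end{Definition}

Note that $H_k$ also vanishes at $e_k$. A Jacobi operator $\cJ$ never increases the norm, and $\|\cJ H_0\|_F=\|H_0\|_F$ holds exactly when its rotations produce a neutral sequence from $H_0$.

Let $H[V]$ be the principal submatrix on an index set $V$. While the pivots stay in $V$, the matrices $H_k[V]$ are unitarily similar and form a neutral sequence of their own. We shall also use the fact that a nonsingular matrix of order four has no zero principal submatrix of order three.

\begin{Lemma}\label{lem:return}
Let $f_0,\dots,f_b$ be pairs from a set $V$ of four indices, any two consecutive ones having exactly one common index. Consider a neutral sequence along
\[
f_0,f_1,\dots,f_{b-1},f_b,f_{b-1},\dots,f_1,f_0
\]
whose submatrices on $V$ are nonsingular. Then the matrix after the first step equals the matrix before the last step.
\end{Lemma}

\begin{proof}
For $0\leq s<b$, let $G_s$ and $G'_s$ be the matrices between the pivots $f_s$ and $f_{s+1}$ on the way out and on the way back. Put $G_b=G'_b=G'_{b-1}$.

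Suppose that $G_s=G'_s$, and write $f_s=ij$, $f_{s-1}=ir$. Both $G_{s-1}$ and $G'_{s-1}$ arise from $G_s$ by a rotation in the plane $ij$, and both vanish at $ir$. As $G_s$ vanishes at $ij$, its elements at $ir$ and $jr$ are not both zero. By \eqref{rows} there is at most one such rotation, so $G_{s-1}=G'_{s-1}$. Downward induction gives $G_0=G'_0$.
\end{proof}

\subsection{A test on four indices}

For distinct indices $p,q,r,s$ we define the \emph{test}
\[
\cT(p,q,r,s)=qs,\ pq,\ qr,\ rs,\ sp,\ pq,\ qr,\ rs,\ sp,\ pq,\ pr,
\]
and we number its pivots $f_{-5},\dots,f_5$. Consider a neutral sequence of matrices of order four along it. Let $\phi_m$ be the angle in step $m$, and let $G_m$, $-4\leq m\leq5$, be the matrix before that step.

When dealing with $G_m$ we write $f_{m-1}=ik$ and $f_m=ij$, and we denote the fourth index by $l$. Thus $g_{ij}=g_{ik}=0$. The next pivot $f_{m+1}$ is $jl$ for $|m|\leq3$ and $il$ for $|m|=4$. Put
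\[
Q_m=|g_{jk}|^2,\qquad
C_m=\begin{cases}\cos^2\phi_m,&|m|\leq3,\\ \sin^2\phi_m,&|m|=4,\end{cases}
\qquad D_m=1-C_m .
\]
Admissibility means that $C_m\geq1/2$ for $|m|\leq3$ and $C_{\pm4}\leq1/2$.

Step $m$ turns $(g_{il},g_{jl})$ into a vector with one zero component and squared norm $Q_{m+1}$. Step $m-1$ has produced $(g_{il},g_{kl})$ from a vector with one zero component and squared norm $Q_{m-1}$. Hence the elements of $G_m$ satisfy
\begin{equation}\label{moduli}
\begin{aligned}
|g_{il}|^2&=C_mQ_{m+1},&\quad |g_{jl}|^2&=D_mQ_{m+1}&\quad&(m\leq4),\\
|g_{il}|^2&=C_{m-1}Q_{m-1},& |g_{kl}|^2&=D_{m-1}Q_{m-1}&&(m\geq-3).
\end{aligned}
\end{equation}
The element $g_{kl}$ is not changed by step $m$, and in $G_{m+1}$ it has the role of $g_{jl}$. Therefore
\begin{align}
C_{m-1}Q_{m-1}&=C_mQ_{m+1},&&-3\leq m\leq4,\label{recA}\\
D_{m-1}Q_{m-1}&=D_{m+1}Q_{m+2},&&-3\leq m\leq3.\label{recB}
\end{align}
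These relations and the admissibility conditions are invariant under the \emph{reflection} $C_m\leftrightarrow C_{-m}$, $Q_m\leftrightarrow Q_{1-m}$.

For nonzero $x,y\in\mathbb C^2$ define $\angle(x,y)\in[0,\pi/2]$ by $\cos\angle(x,y)=|x^*y|/(\|x\|\,\|y\|)$. If $Q_mQ_{m+1}>0$, then \eqref{moduli} gives
\begin{equation}\label{angle}
\cos^2\angle\big((g_{ik},g_{jk}),(g_{il},g_{jl})\big)=D_m .
\end{equation}

\begin{Lemma}\label{lem:test}
In a neutral sequence of order four along a test, the matrices are either zero or nonsingular. In the second case $Q_{-3},\dots,Q_4$ and $D_{\pm2}$ are positive, and
\[
\tfrac14\leq D_0\leq\tfrac12,\qquad \tfrac14<D_{\pm1}\leq\tfrac12 .
\]
\end{Lemma}

\begin{proof}
From \eqref{recA}, \eqref{recB} and $C_4\leq D_4$ we get $C_3Q_3=C_4Q_5\leq D_4Q_5=D_2Q_2$. Together with the reflected inequality, this reads
\begin{equation}\label{ends}
C_3Q_3\leq D_2Q_2,\qquad C_{-3}Q_{-2}\leq D_{-2}Q_{-1}.
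\end{equation}
By \eqref{recA}, the numbers $Q_{-3},Q_{-1},Q_1,Q_3$ vanish simultaneously, and so do $Q_{-2},Q_0,Q_2,Q_4$. By \eqref{ends}, if one of these groups is positive, so is the other. If both vanish, then $G_0=0$ by \eqref{moduli}.

Assume that both are positive. Then $\det G_0=|g_{il}g_{jk}|^2>0$. We have $D_{\pm2}>0$ by \eqref{ends}, and $D_0Q_0=D_2Q_3>0$.

The recurrences give $C_3Q_3Q_4=C_1Q_1Q_2$ and $Q_4=C_2Q_2+D_1Q_1$. Since $D_1\leq C_1$, the first inequality in \eqref{ends} yields
\[
C_1Q_1\leq D_2Q_4\leq D_2C_2Q_2+D_2C_1Q_1,\qquad\text{hence}\qquad C_1Q_1\leq D_2Q_2 .
\]
Set
\[
w=\frac{C_0}{D_0},\qquad z=\frac{C_2}{D_2}=\frac{C_1Q_1}{D_0Q_0},\qquad z'=\frac{C_{-2}}{D_{-2}}=\frac{C_{-1}Q_0}{D_0Q_1}.
\]
We have $D_2=1/(1+z)$ and $Q_2=C_0Q_0/C_1\leq2C_0Q_0$. So the last inequality implies $z(1+z)\leq2w$, and by reflection $z'(1+z')\leq2w$. Moreover $zz'=\vartheta^2(1+w)^2$, where $\vartheta=\sqrt{C_1C_{-1}}\geq1/2$. Using the larger of $z$ and $z'$, we obtain
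\begin{equation}\label{key}
\vartheta(1+w)+\vartheta^2(1+w)^2\leq2w .
\end{equation}
It follows that $w^2-4w+3\leq0$, so $w\leq3$ and $D_0\geq1/4$. If $C_1$ or $C_{-1}$ were at least $3/4$, then $\vartheta^2\geq3/8$. The left side of \eqref{key} would then exceed $\frac12w+\frac38\cdot4w=2w$, which is impossible.
\end{proof}

\section{Convergence of the real Jacobi method}\label{sec:real}

Let $\cW=e_1,\dots,e_{64}$ be the concatenation of the following seven \emph{loops}:
\begin{align*}
\cL_1&=12,\ 24,45,15,12,24,\underline{25},24,12,15,45,24,\\
\cL_2&=12,\ 15,45,24,\underline{14},24,45,15,\\
\cL_3&=12,\ 24,34,13,12,\underline{14},12,13,34,24,\\
\cL_4&=12,\ 13,34,24,12,\underline{23},12,24,34,13,\\
\cL_5&=12,\ 25,\underline{45},25,\\
\cL_6&=12,\ 25,35,13,\underline{23},13,35,25,\\
\cL_7&=12,\ 13,35,25,12,13,\underline{15},13,12,25,35,13.
\end{align*}
Each loop consists of a \emph{root} step with pivot $12$ and a palindrome whose center is underlined. All ten pairs from $\{1,\dots,5\}$ occur in $\cW$. Any two consecutive pivots, including $e_{64}$ and $e_1$, have exactly one common index.

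Put $V_{rs}=\{1,2,r,s\}$. The loops $\cL_1,\cL_2,\cL_5$ lie in $V_{45}$, the loops $\cL_3,\cL_4$ in $V_{34}$, and $\cL_6,\cL_7$ in $V_{35}$. The sequence $\cW$ contains three tests, each running from one underlined pivot to the next:
\begin{equation}\label{tests}
\begin{array}{llll}
\cT(4,2,1,5)&\text{on }V_{45},&\text{in }\cL_1,\cL_2,&\text{with the root of $\cL_2$ as step }m=1,\\
\cT(2,1,3,4)&\text{on }V_{34},&\text{in }\cL_3,\cL_4,&\text{with the root of $\cL_4$ as step }m=0,\\
\cT(1,3,5,2)&\text{on }V_{35},&\text{in }\cL_6,\cL_7,&\text{with the root of $\cL_7$ as step }m=-1.
\end{array}
\end{equation}

\begin{Definition}
Let $\cO_5=\cW$, and let $\cO_6$ be $\cW$ followed by $16,46,26,36,56$. For $n\geq7$, let $\cO_n$ be $\cO_{n-1}$ followed by $\{1,n\},\{2,n\},\dots,\{n-1,n\}$.
\end{Definition}

Periodic repetition of $\cO_n$ is a quasi-cyclic strategy with period $N+54$. We denote the iterate after $t$ sweeps by $A^{[t]}$. The next result holds over both fields.

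\begin{Proposition}\label{prop:angles}
Let $H_0,\dots,H_{64}\in\cH_5$ be a nonzero neutral sequence along $\cW$. Then the submatrices in the three tests \eqref{tests} are nonsingular. The vectors $x_r=(h_{1r},h_{2r})^T$, $r=3,4,5$, taken from $H_0$, are nonzero and satisfy
\[
\frac\pi4\leq\angle(x_3,x_4)\leq\frac\pi3,\qquad
\frac\pi4\leq\angle(x_3,x_5)<\frac\pi3,\qquad
\frac\pi4\leq\angle(x_4,x_5)<\frac\pi3 .
\]
\end{Proposition}

\begin{proof}
Suppose that one of the three submatrices is singular during its test. By Lemma~\ref{lem:test} it is zero, so all $H_k$ have rank at most two. By the same lemma, all three submatrices are then zero during their tests.

In particular, $H[V_{34}]$ is zero when the first pivot $25$ of $\cL_5$ is reached. The only possible nonzero element in row $4$ is then $h_{45}$. The rotation in the plane $25$ multiplies it by a positive cosine, and the next pivot is $45$. So row $4$ is zero at that pivot, and consequently $H[V_{35}]\neq0$. The rotation in the plane $45$ multiplies $h_{15},h_{25},h_{35}$ by a positive cosine and leaves $H[\{1,2,3\}]$ unchanged. All later pivots lie in $V_{35}$. Hence $H[V_{35}]\neq0$ during the third test, a contradiction.

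Thus each of the three submatrices is nonsingular throughout the two loops that contain its test. By Lemma~\ref{lem:return}, the palindromes of $\cL_1,\dots,\cL_4$ and $\cL_6$ leave the matrix unchanged. At the root of $\cL_5$ the matrix therefore differs from $H_0$ only by rotations in the plane $12$. So $H[V_{45}]$ is nonsingular there, and Lemma~\ref{lem:return} applies to $\cL_5$ as well.

It follows that the matrices at all seven roots differ from $H_0$ only by rotations in the plane $12$. These rotations preserve the norms of the vectors $x_r$ and the angles between them. By \eqref{angle} and \eqref{tests}, the squared cosines of $\angle(x_4,x_5)$, $\angle(x_3,x_4)$ and $\angle(x_3,x_5)$ are the numbers $D_1$, $D_0$ and $D_{-1}$ of the respective tests. Lemma~\ref{lem:test} now gives the bounds.
\end{proof}

\begin{Theorem}\label{tm:real}
For each $n\geq5$ there is a constant $\gamma_n<1$ such that $\|\cJ\|\leq\gamma_n$ for all real Jacobi operators $\cJ$ associated with $\cO_n$. For every real symmetric $A$, the Jacobi method under $\cO_n$ satisfies
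\[
S(A^{[t+1]})\leq\gamma_nS(A^{[t]}),\qquad t\geq0,
\]
and converges to a diagonal matrix.
\end{Theorem}

\begin{proof}
We show that every real neutral sequence along $\cO_n$ is zero. If its leading submatrix of order five were nonzero, Proposition~\ref{prop:angles} would give three lines in $\mathbb R^2$ with pairwise angles at least $\pi/4$. The three angles between consecutive lines add up to $\pi$. Each of them is at least $\pi/4$, hence at most $\pi/2$, so they are the pairwise angles. But the proposition says that their sum is less than $\pi$.

The remaining columns are handled by a qualitative form of the induction in \cite[Theorem~3.1]{hb18}. Suppose that the leading submatrix of order $j-1$ is zero when the pivots of column $j$ begin. If $rj$ precedes $sj$ among them, then $h_{rs}$ is still zero at the step $rj$. By \eqref{rows}, that step only multiplies $h_{sj}$ by a positive cosine. Since $h_{sj}$ vanishes when it becomes the pivot, it was zero when the column began. Thus the leading submatrix of order $j$ is zero, and by induction so is the whole matrix.

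Consequently $\|\cJ H\|_F<1$ for every real Jacobi operator $\cJ$ and every real $H\in\cH_n$ of norm one. The matrices $H$ and the admissible rotations range over compact sets, so the maximum $\gamma_n$ of this norm is less than one. The off-norm of the iterates therefore decays geometrically. By \eqref{step} the changes of the diagonal elements are summable, so these elements converge too.
\end{proof}

\section{Nonconvergence of the complex Jacobi method}\label{sec:complex}

This section is devoted to the following theorem.

\begin{Theorem}\label{tm:complex}
Consider the complex Jacobi method under the strategy $\cO_n$.
\begin{itemize}
\item[(i)] Let $n\geq5$. Some Jacobi operator associated with $\cO_n$ has eigenvalue one. For every $T\geq1$ and $\gamma<1$ there is a nonempty open set of Hermitian matrices $A$ with $S(A^{[T]})>\gamma S(A)$.
\item[(ii)] For $n=5$ the method is globally convergent.
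\item[(iii)] For $n\geq6$ there is a positive definite Hermitian matrix with simple eigenvalues for which all steps are regular and $\lim_{k\to\infty}S(A^{(k)})>0$.
\end{itemize}
\end{Theorem}

We first construct a periodic neutral sequence. It is not itself a run of the Jacobi method, because the method does not rotate at a zero pivot. We then obtain actual runs that stay close to it.

\subsection{A periodic neutral sequence}

The elements of the matrix $K$ below are denoted by $K(i,j)$, and we put $e_0=e_{64}=13$.

\begin{Proposition}\label{prop:K}
There is a neutral sequence $K=K_0,K_1,\dots,K_{64}=K$ in $\cH_5$ along $\cW$, with rotations $W_1,\dots,W_{64}$, that has the following properties.
\begin{itemize}
\item[(a)] All rotation angles are less than $\pi/4$ in modulus, and $W_1\cdots W_{64}=I$.
\item[(b)] If $e_k=ij$ and $e_{k-1}=ir$, then $K_k(j,r)\neq0$.
\item[(c)] $K$ has simple eigenvalues, and its only off-diagonal zeros are at $12$ and $13$.
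\end{itemize}
\end{Proposition}

\begin{proof}
We start from the solution of \eqref{recA}--\eqref{recB} that is invariant under the reflection and has $Q_0=Q_1=1$, $C_0=2/3$ and $C_{\pm1}=C$. It is given by $Q_2=2/(3C)$ and
\[
Q_{m+1}=C_{m-1}Q_{m-1}+D_{m-2}Q_{m-2},\qquad C_m=C_{m-1}Q_{m-1}/Q_{m+1},\qquad m=2,3,4.
\]
For $C=1/2$ the values are
\[
\begin{array}{c|ccccc}
m&0&1&2&3&4\\ \hline
C_m&2/3&1/2&3/5&8/13&25/51\\
Q_{m+1}&1&4/3&5/6&13/10&68/65
\end{array}
\]
Fix $C$ slightly larger than $1/2$. By continuity all $Q_m$ are positive, $1/2<C_m<1$ for $|m|\leq3$, and $0<C_{\pm4}<1/2$. We call this the \emph{model solution}.

Define $K\in\cH_5$ by $K(1,2)=0$, by the vectors $x_r=(K(1,r),K(2,r))^T$,
\[
x_3=\begin{bmatrix}0\\1\end{bmatrix},\quad
x_4=\frac1{\sqrt3}\begin{bmatrix}\sqrt2\\ e^{\imath\theta}\end{bmatrix},\quad
x_5=\sqrt{Q_2}\begin{bmatrix}\sqrt C\\ \sqrt{1-C}\end{bmatrix},\qquad
\cos\theta=\frac{1-2C}{\sqrt{2C(1-C)}},
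\]
and by $K(3,4)=\sqrt{D_1Q_2}$, $K(3,5)=K(4,5)=1/\sqrt3$. Direct computation gives
\[
\cos^2\angle(x_3,x_4)=D_0,\qquad \cos^2\angle(x_3,x_5)=\cos^2\angle(x_4,x_5)=D_1 .
\]

\emph{Root steps.} Put $K^{13}=K$. Obtain $K^{24}$ and $K^{25}$ from $K^{13}$, and $K^{15}$ from $K^{24}$, by the rotation in the plane $12$ that annihilates the element shown in the superscript. The squared sines of these three rotations are $D_0,D_1,D_1$, all less than $1/2$. The seven root steps are
\[
K^{13}\to K^{24}\to K^{15}\to K^{24}\to K^{13}\to K^{25}\to K^{25}\to K^{13}.
\]
They use these rotations, their inverses and one identity, and their product is $I$.

\emph{Palindromes.} After each root step the next pivot is zero. At each step before the center of the palindrome we choose the rotation that annihilates the following pivot. At the center we take the identity, and afterwards we undo the previous rotations in reverse order. It remains to check that the chosen rotations exist and have $|\phi|<\pi/4$.

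At the root step $m$ of a test in \eqref{tests}, the moduli of the submatrix before and after the step are determined by four numbers:
\[
\|x_k\|^2,\qquad \|x_l\|^2,\qquad \cos^2\angle(x_k,x_l),\qquad |K(k,l)|^2 .
\]
Here $(k,l,m)$ is $(4,5,1)$, $(4,3,0)$ and $(5,3,-1)$ for the three tests. In each case the four numbers equal $Q_m$, $Q_{m+1}$, $D_m$ and $D_{m-1}Q_{m-1}$ from the model solution. For the last test we use $D_{-2}Q_{-2}=D_0Q_1=1/3$.

By \eqref{moduli}, if $G_m$ has the moduli of the model solution, then the rotation that annihilates $f_{m+1}$ exists and has the model angle, and $G_{m+1}$ again has the model moduli. The same is true in the opposite direction. Proceeding forwards from the root covers $\cL_2,\cL_4,\cL_7$, and proceeding backwards covers $\cL_1,\cL_3,\cL_6$. In $\cL_5$ the required rotation has $|\zeta|^2=|K^{25}(4,5)|^2/|K^{25}(2,4)|^2=1/(3C)<1$. This proves (a).

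At the roots the submatrix on $V_{rs}$ has determinant $|\det[x_r,x_s]|^2>0$. So any two consecutive pivots lie in a set $V_{rs}$ on which the current matrix is nonsingular. Since $K_{k-1}$ vanishes at $ij$ and $ir$, it does not vanish at $jr$. Now (b) follows from \eqref{rows}.

Finally, the same construction works for all matrices near $K$ in the subspace of $\cH_5$ given by $h_{12}=h_{13}=0$. This subspace contains the adjacency matrix of the path $1,4,2,3,5$, which has simple eigenvalues. The discriminant of the characteristic polynomial is thus a nonzero polynomial on the subspace, and a small perturbation of $K$ gives (c).
\end{proof}

\subsection{Matrices of order five}

Let $e_k=ij$ and $e_{k-1}=ir$, and let $H$ be a Hermitian matrix near $K_k$, with arbitrary diagonal. Define the \emph{backward step}
\[
\beta_k(H)=UHU^*,
\]
where $U$ is the rotation in the plane $ij$ with $\zeta=h_{ir}/h_{jr}$. This is the only rotation for which the result vanishes at $e_{k-1}$. By Proposition~\ref{prop:K}(b), $U$ depends real-analytically on $H$. For $H=K_k$ we have $U=W_k$ and $\beta_k(H)=K_{k-1}$.

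To apply Lemma~\ref{lem:back}, we follow the diagonal elements by means of \eqref{diag}. Put $M=M(W_1)\cdots M(W_{64})$. For $d\in\mathbb R^5$, let $\ell_k(d)$ be the difference between the components $i$ and $j$ of
\[
M(W_{k+1})\cdots M(W_{64})\,d .
\]
By Proposition~\ref{prop:K}(a), $M$ is nonsingular and $\ell_1,\dots,\ell_{64}$ are nonzero linear functionals.

\begin{proof}[Proof of Theorem~\ref{tm:complex}(i)]
The Jacobi operator defined by $W_1,\dots,W_{64}$, with identity rotations in the columns $j\geq6$, fixes $K\oplus0$.

Let $n=5$. Choose $d$ such that $\ell_k(M^td)\neq0$ for $1\leq k\leq64$ and $0\leq t<T$. Starting from $K+\eps\diag(d)$, apply the sequence of maps $\beta_{64},\dots,\beta_1$ a total of $T$ times, and call the result $A$. All matrices encountered are of the form $K_k+O(\eps)$, and all rotations are of the form $W_k+O(\eps)$.

The argument of each $\beta_k$ vanishes at $e_k$. By \eqref{diag}, the difference of its two pivot diagonal elements is $\eps\,\ell_k(M^td)+O(\eps^2)$ for the appropriate $t$, which is nonzero for small $\eps>0$. By Lemma~\ref{lem:back}, the Jacobi method leads from $A$ to $A^{[T]}=K+\eps\diag(d)$ by regular steps. As $\eps\to0$, we have $S(A^{[T]})/S(A)\to1$.

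For $n>5$, take the direct sum of $A$ and a diagonal matrix with large distinct elements. Regular steps depend continuously on the matrix, so the required strict inequality holds on a neighborhood.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{tm:complex}(ii)]
By \eqref{step} the pivots tend to zero. Suppose that $\lim S(A^{(k)})>0$, and choose a subsequence of sweeps along which the matrices and the $64$ rotations converge. In the limit the diagonal $d$ is constant during the sweep, and the off-diagonal parts form a nonzero neutral sequence. By \eqref{piv}, $d_i=d_j$ whenever a limit rotation in the plane $ij$ is not the identity.

By Proposition~\ref{prop:angles} and Lemma~\ref{lem:test}, the steps $m=0$ and $m=2$ of each test have nonzero angles. In the first two tests their pivots are $24,15,12,34$, so all components of $d$ are equal. By \eqref{diag}, the difference between the largest and the smallest diagonal element never decreases. Hence it is zero in every iterate. Then every pivot is zero, no rotation is made, and $A$ is diagonal, a contradiction.

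Thus $S(A^{(k)})\to0$. The limit points of the iterates are among the finitely many diagonal matrices similar to $A$. By \eqref{step} we also have $A^{(k)}-A^{(k-1)}\to0$, so there is only one limit point.
\end{proof}

\subsection{Matrices of order at least six}

In order five the diagonal elements move apart, and this eventually stops the rotations. A sixth column can bring them back together in every sweep. We write
\[
A=\begin{bmatrix}H&v\\ v^*&\omega\end{bmatrix},\qquad v\in\mathbb C^5,
\]
and we let $(\tau_1,\dots,\tau_5)=(1,4,2,3,5)$ be the order of the pivots in the sixth column.

Fix $\omega_*>0$. Near $(H,v,\omega)=(K,0,\omega_*)$ the five Jacobi steps in this column are regular. They define a real-analytic map
\begin{equation}\label{column}
(H,v,\omega)\mapsto(H+E,\ v',\ \omega-\tr E).
\end{equation}
Put $\delta=\|H-K\|_F+\|v\|+|\omega-\omega_*|$ and $b_{ml}=K(\tau_m,\tau_l)$. By \eqref{piv}, the rotation in the plane $i6$ has $\zeta=-a_{i6}/\omega_*+O(\delta\|v\|)$. From \eqref{rows} and \eqref{step} we therefore obtain
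\begin{equation}\label{Ev}
E=O(\|v\|^2),\qquad
E(\tau_m,\tau_m)=-\frac{|p_m|^2}{\omega_*}+O(\delta\|v\|^2),\qquad
v'=\Gamma v+O(\delta\|v\|).
\end{equation}
Here the linearized pivots $p_m$ and the linear map $\Gamma$ are given by
\begin{equation}\label{GS}
p_m=v_{\tau_m}+\frac1{\omega_*}\sum_{l<m}b_{ml}p_l,\qquad
(\Gamma v)_{\tau_m}=\frac1{\omega_*}\sum_{l>m}b_{ml}p_l .
\end{equation}

\begin{Lemma}\label{lem:eig}
There are arbitrarily large $\omega_*$ for which $\Gamma$ has an eigenpair $(\rho,v_*)$ with the following properties. The number $|\rho|>0$ is as small as we wish. If $p_m$ are the linearized pivots of $v_*$, and
\[
\kappa_{\tau_m}=|p_m|^2/\omega_*,\qquad d_*=\sum_{s\geq0}|\rho|^{2s}M^s\kappa,
\]
then $\ell_k(d_*)\neq0$ for $1\leq k\leq64$.
\end{Lemma}

\begin{proof}
By \eqref{GS}, the equation $\Gamma v=\rho v$ is equivalent to
\[
\rho\,\omega_*p_m=\sum_{l>m}b_{ml}p_l+\rho\sum_{l<m}b_{ml}p_l,\qquad1\leq m\leq5 .
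\]
Substitute $\rho=\sigma^5$ and $p_m=\sigma^my_m$, with $\sigma\in\mathbb C\setminus\{0\}$. The equation becomes $Y(\sigma)y=\omega_*\sigma^4y$. The element $(m,l)$ of $Y(\sigma)$ is $b_{ml}\sigma^{l-m-1}$ for $l>m$, is $b_{ml}\sigma^{l-m+4}$ for $l<m$, and is zero for $l=m$.

The only nonzero elements of $Y(0)$ are $b_{12},b_{23},b_{34},b_{45},b_{51}$, and these are indeed nonzero by Proposition~\ref{prop:K}(c). So $Y(0)$ has simple nonzero eigenvalues, and its eigenvectors have no zero components. Let $\lambda(\sigma),y(\sigma)$ be an analytic eigenpair of $Y(\sigma)$ near $\sigma=0$. By the open mapping theorem, $\sigma^4/\lambda(\sigma)$ takes positive values at points arbitrarily close to $0$. At such a point put $\omega_*=\lambda(\sigma)/\sigma^4$. This gives the eigenpair $(\rho,v_*)$, and $\omega_*\to\infty$, $\rho\to0$ as $\sigma\to0$.

Neither $M$ nor $\ell_k$ depends on $\sigma$. With $\mathbf e_r$ denoting the coordinate vectors, we have
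\[
\omega_*d_*=\sum_{m=1}^5|\sigma|^{2m}|y_m(\sigma)|^2\,\mathbf e_{\tau_m}+O(|\sigma|^{12}).
\]
If $m$ is the first index with $\ell_k(\mathbf e_{\tau_m})\neq0$, then
\[
\omega_*\ell_k(d_*)=|\sigma|^{2m}\big(|y_m(0)|^2\ell_k(\mathbf e_{\tau_m})+o(1)\big).
\]
This is nonzero for all $k$ once $|\sigma|$ is small.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{tm:complex}(iii)]
Let $n=6$. We run the sixth column forwards and the sequence $\cW$ backwards, and we match the two by the Lyapunov-Perron method.

\emph{The equations.} For a Hermitian $H$ near $K$ and a small $\eta\in\mathbb C$, apply $\beta_{64},\dots,\beta_2$ to $H$. Then, in place of $\beta_1$, use the rotation near $W_1$ that makes the element $(1,3)$ equal to $\eta$. Its parameter solves $c\,(h_{13}-\zeta h_{23})=\eta$, where the elements are those of the current matrix. By Proposition~\ref{prop:K}(b) and the implicit function theorem, it exists and is real-analytic in $(H,\eta)$. Denote the resulting matrix by
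\[
\cB(H,\eta)=\Omega H\Omega^*,
\]
where $\Omega=\Omega(H,\eta)$ is the product of the $64$ rotations. We have $\cB(K,0)=K$ and $\Omega(K,0)=I$.

We look for a sequence $(H_t,v_t,\omega_t)$, $t\geq0$, describing the matrices just before the sixth column. Let $E_t$ and $v'_t$ be given by \eqref{column} at $(H_t,v_t,\omega_t)$, and put $\eta_t=E_t(1,3)$. We require
\begin{equation}\label{system}
H_t=\cB(H_{t+1},\eta_t)-E_t,\qquad
\omega_t=\omega_{t+1}+\tr E_t,\qquad
v_{t+1}=\Omega(H_{t+1},\eta_t)^*v'_t .
\end{equation}
The first equation implies that every $H_t$ vanishes at $e_{64}=13$.

In terms of $u_t=(H_t-K,\ \omega_t-\omega_*)$, and by \eqref{Ev}, the system reads
\begin{equation}\label{linear}
u_t=\Lambda u_{t+1}+F_1(u_t,u_{t+1},v_t),\qquad
v_{t+1}=\Gamma v_t+F_2(u_t,u_{t+1},v_t).
\end{equation}
The functions $F_1,F_2$ are real-analytic and vanish at the origin together with their first derivatives. The linear map $\Lambda$ is the direct sum of the derivative of $\cB(\cdot,0)$ at $K$ and the number $1$. It does not depend on $\omega_*$. So we can fix $\omega_*$, $\rho$ and $v_*$ from Lemma~\ref{lem:eig} with $\omega_*>\|K\|_2$ and $|\rho|\,\|\Lambda\|<1$. From now on the constants in $O(\cdot)$ may depend on this choice, but not on $t$ or $\eps$.

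\emph{A decaying solution.} Choose $\mu\in(|\rho|^2,|\rho|)$ different from the moduli of all eigenvalues of $\Gamma$. Consider the Banach spaces of sequences with norm $\sup_{t\geq0}\mu^{-t}\|f_t\|$. On them, the equations $u_t-\Lambda u_{t+1}=f_t$ and $w_{t+1}-\Gamma w_t=f_t$ have the bounded solution operators
\[
u_t=\sum_{s\geq0}\Lambda^sf_{t+s},\qquad
w_t=\sum_{s<t}\Gamma^{t-1-s}P_<f_s-\sum_{s\geq t}\Gamma^{t-1-s}P_>f_s .
\]
Here $P_<$ and $P_>$ are the spectral projectors of $\Gamma$ for the eigenvalues of modulus below and above $\mu$. Negative powers of $\Gamma$ are taken on the range of $P_>$.

Substitute $v_t=\eps\rho^tv_*+w_t$ in \eqref{linear} and apply these operators. This gives a fixed point equation for $(u,w)$. On the ball of radius $\eps$, the arguments of $F_1$ and $F_2$ at time $t$ are $O(\eps|\rho|^t)$. Since $|\rho|^2<\mu$, the nonlinear terms have norm $O(\eps^2)$ and Lipschitz constant $O(\eps)$ there. For small $\eps>0$ the contraction principle yields a solution of \eqref{system} with
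\begin{equation}\label{solution}
u_t=O(\eps^2\mu^t),\qquad v_t=\eps\rho^t\big(v_*+O(\eps)\big).
\end{equation}

\emph{The solution is a run of the Jacobi method.} All backward rotations are of the form $W_k+O(\eps)$, so their angles are less than $\pi/4$ in modulus. Each is applied to a matrix that vanishes at the corresponding pivot. By \eqref{diag}, \eqref{Ev} and \eqref{solution},
\[
d(H_t)=M_t\,d(H_{t+1})+\eps^2|\rho|^{2t}\big(\kappa+O(\eps)\big),
\]
where $M_t=M+O(\eps)$ is doubly stochastic. A product of $s$ such matrices differs from $M^s$ by $O(s\eps)$, and $d(H_t)\to0$. Iterating the last relation therefore gives
\[
d(H_t)=\eps^2|\rho|^{2t}\big(d_*+O(\eps)\big).
\]
In the pass through $\cW$ that ends with $H_{t+1}$, the difference of the two pivot diagonal elements after step $k$ is consequently
\[
\eps^2|\rho|^{2t+2}\big(\ell_k(d_*)+O(\eps)\big).
\]
By Lemma~\ref{lem:eig}, one sufficiently small $\eps$ makes this nonzero for all $t$ and $k$. By Lemma~\ref{lem:back}, all these steps are regular Jacobi steps. They transform the sixth column as prescribed in \eqref{system}. Hence
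\[
A^{[t]}=\begin{bmatrix}H_t+E_t&v'_t\\ (v'_t)^*&\omega_{t+1}\end{bmatrix},\qquad t\geq0,
\]
are the iterates of the Jacobi method under $\cO_6$ at the ends of sweeps. They tend to $K\oplus\omega_*$, so $S(A^{(k)})\to S(K)>0$. The eigenvalues of $A^{[0]}$ are those of $K\oplus\omega_*$, which are simple.

For $n>6$, take the direct sum of $A^{[0]}$ and a diagonal matrix with large distinct elements. The additional steps are regular and do nothing. Finally, adding a multiple of the identity makes the matrix positive definite without changing any rotation.
\end{proof}

\section{An application to the Cholesky-Jacobi method}\label{sec:pgep}

The Cholesky-Jacobi (CJ) method solves $Ax=\lambda Bx$, where $A$ is Hermitian and $B$ is Hermitian positive definite. After scaling $B$ to unit diagonal, it applies congruences with plane matrices $Z_k$. These annihilate the pivots of both matrices and keep the unit diagonal of $B^{(k)}$. The complex method converges under all generalized serial strategies \cite[Theorem~4.1]{hb18}.

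We need the following facts from \cite[Section~4.1 and Lemma~4.2]{hb18}, which hold under any pivot strategy. The iterates $A^{(k)}$ and $B^{(k)}$ are bounded. Moreover $Z_k-J_k\to0$, where $J_k$ is an admissible rotation in the pivot plane, and $J_k$ is real if $A$ and $B$ are real. For $B=I$ the CJ method is the Jacobi method.

\begin{Corollary}
Let $n\geq6$, and let the CJ method use the strategy $\cO_n$. For every real pair $(A,B)$ we have $S(A^{(k)})\to0$ and $B^{(k)}\to I$. There is a pair of positive definite Hermitian matrices for which $S(A^{(k)})$ does not tend to zero.
\end{Corollary}

\begin{proof}
Let the pair be real. Up to an error that tends to zero, step $k$ transforms the off-diagonal parts of both matrices by the real Jacobi annihilator defined by $J_k$. By Theorem~\ref{tm:real},
\[
S(A^{[t+1]})\leq\gamma_nS(A^{[t]})+o(1),
\]
and the same holds for $B$. So both off-norms tend to zero at the ends of sweeps. Annihilators do not increase the norm, so this holds within the sweeps as well. For the second assertion, take $B=I$ and the matrix $A$ from Theorem~\ref{tm:complex}(iii).
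\end{proof}

\begin{thebibliography}{99}

\bibitem{bh17} E.~Begovi\'c Kova\v c, V.~Hari, \emph{On the global convergence of the Jacobi method for symmetric matrices of order 4 under parallel strategies}, Linear Algebra Appl. 524 (2017); arXiv:1701.02334.

\bibitem{bh24} E.~Begovi\'c Kova\v c, V.~Hari, \emph{Convergence of the complex block Jacobi methods under the generalized serial pivot strategies}, arXiv:2401.00533 (2024).

\bibitem{fh} G.~E.~Forsythe, P.~Henrici, \emph{The cyclic Jacobi method for computing the principal values of a complex matrix}, Trans. Amer. Math. Soc. 94 (1960), 1--23.

\bibitem{han} E.~R.~Hansen, \emph{On cyclic Jacobi methods}, J. Soc. Indust. Appl. Math. 11 (1963), 448--459.

\bibitem{har25} V.~Hari, \emph{Global and quadratic convergence of the block Jacobi method for Hermitian matrices under the de Rijk pivot strategy}, Electron. Trans. Numer. Anal. 63 (2025), 83--128.

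\bibitem{hb17} V.~Hari, E.~Begovi\'c Kova\v c, \emph{Convergence of the cyclic and quasi-cyclic block Jacobi methods}, Electron. Trans. Numer. Anal. 46 (2017), 107--147; arXiv:1604.05825.

\bibitem{hb18} V.~Hari, E.~Begovi\'c Kova\v c, \emph{On the convergence of complex Jacobi methods}, arXiv:1810.12720 (2018).

\bibitem{hz} P.~Henrici, K.~Zimmermann, \emph{An estimate for the norms of certain cyclic Jacobi operators}, Linear Algebra Appl. 1 (1968), 489--501.

\bibitem{mas} W.~F.~Mascarenhas, \emph{On the convergence of the Jacobi method for arbitrary orderings}, SIAM J. Matrix Anal. Appl. 16 (1995), 1197--1209.

\bibitem{rh} N.~H.~Rhee, V.~Hari, \emph{On the global and cubic convergence of a quasi-cyclic Jacobi method}, Numer. Math. 66 (1993), 97--122.

\bibitem{wf} W.~K.~Wootters, B.~D.~Fields, \emph{Optimal state-determination by mutually unbiased measurements}, Ann. Physics 191 (1989), 363--381.

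\end{thebibliography}

\end{document}
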